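# Robust Surgery Scheduling with Equal-Length ICU Stays: The Second Stage Is NP-Intermediate under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Richard, Berg, and Huang obtain a polynomial-size monolithic Mixed Integer Linear Programming (MILP) formulation for two-stage robust surgery scheduling by writing its second stage as a longest path problem. We study whether this remains possible when uncertainty also reaches downstream beds. In our model, each of at most $\tau$ complications lengthens a surgery and occupies an intensive care bed for $\ell$ days, where $\ell$ is common to all patients and is part of the input.

We solve the second stage exactly in quasi-polynomial time and derive a monolithic MILP of quasi-polynomial size. Under the Exponential Time Hypothesis (ETH), the second stage cannot be solved in time $Z^{o(\sqrt{\log Z})}$, where $Z$ is the unary size of the instance. Under ETH it is therefore neither in P nor NP-hard, and no monolithic formulation with continuous auxiliary variables can be built in polynomial time. Without any complexity assumption, we show that the second-stage polyhedron has no polynomial-size extended formulation.

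The ETH lower bound extends to two established problems: the length-of-stay recourse problem of Neyshabouri and Berg, even with unit costs, and Minimum Bisection on interval graphs.

## 1 Introduction

A surgical schedule commits both operating room (OR) time and beds in the intensive care unit (ICU). These resources behave differently under uncertainty. A long surgery affects one OR, whereas an ICU stay affects several consecutive days and overlaps with stays that begin in other ORs.

When only OR overtime is charged, Bansal, Richard, Berg, and Huang (BRBH) show that the two-stage robust surgery scheduling problem (*2SRSSP*) can be written as a single MILP of polynomial size. Their formulation replaces the Column and Constraint Generation (`C&CG`) algorithm, which Neyshabouri and Berg (2017) had applied to a model that includes ICU beds. It is natural to ask whether `C&CG` can be replaced in the same way when beds are present.

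Such questions are usually settled by a polynomial algorithm or an NP-hardness proof for the second stage. We show that, for a basic bed model and under ETH, neither exists.

### 1.1 Problem statement

Let $N$ be a set of $n$ surgeries and $M$ a set of $m$ ORs. OR $j$ is available on day $t_j\in\{1,\dots,T\}$, has capacity $U$, and costs $c^f$ to open. Surgery $i$ has nominal duration $d_i^l$. If it has a complication, indicated by $r_i=1$, it takes $d_i^\circ$ longer and the patient spends $\ell$ days in the ICU, starting on the day of surgery. At most $\tau$ complications occur.

There are $b_t$ free beds on day $t$. A unit of overtime costs $c^\circ$, and a bed-day above capacity costs $c^b$. All data are nonnegative integers, with $c^b\ge1$, $1\le\tau\le n$, and $1\le \ell\le T$.

A *schedule* is a binary vector $(\mathbf x,\mathbf y)$ with $\sum_j y_{i,j}=1$ and $y_{i,j}\le x_j$. The problem with downstream beds, *2SRSSP-D*, is

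$$\min\Big\{\sum_{j\in M}c^fx_j+\beta \;\Big|\; \beta\ge F(\mathbf x,\mathbf y),\ (\mathbf x,\mathbf y)\text{ a schedule}\Big\},\tag{1}$$

where the *second-stage* problem is

$$
\begin{aligned}
F(\mathbf x,\mathbf y)=\max_{\mathbf r\in\{0,1\}^n:\ \sum_i r_i\le\tau}\ \ &c^\circ\sum_{j\in M}\Big(\sum_{i\in N}(d_i^l+r_id_i^\circ)y_{i,j}-Ux_j\Big)^+\\
&+c^b\sum_{t=1}^T\Big(\sum_{j:\,t-\ell<t_j\le t}\ \sum_{i\in N}r_iy_{i,j}-b_t\Big)^+ .
\end{aligned}\tag{2}
$$

Deleting the last sum, the *overflow* cost, gives *2SRSSP*.

A *monolithic formulation* is a system of linear inequalities in $(\mathbf x,\mathbf y,\beta)$ and continuous auxiliary variables such that, for each schedule, the least feasible $\beta$ is $F(\mathbf x,\mathbf y)$. Its size is its encoding length. We put $Q=n+m+T$, and let the *unary size* $Z$ be $Q$ plus the largest number in the data.

ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. It implies the same for 3-colorability of graphs on $\nu$ vertices (Impagliazzo et al. 2001).

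### 1.2 Literature review

Denton et al. (2010) introduced *2SRSSP*. Neyshabouri and Berg (2017) added uncertain lengths of stay and adapted the `C&CG` algorithm of Zeng and Zhao (2013). Their model gives stays a separate budget and allows partial extensions. Model (2) instead keeps the single cardinality budget of *2SRSSP*. Our upper bounds concern (2), and our running-time lower bound covers both models. BRBH's longest path problem is a subroutine of our algorithm.

The overflow term asks for a fixed number of intervals that maximize a convex function of their coverage. For a common concave function, Manurangsi and Sornat (2026) give a polynomial algorithm. The convex case is related to Densest $k$-Subgraph on interval graphs, whose complexity was left open by Corneil and Perl (1984). Nonner (2016) gives an approximation scheme for that problem. His simultaneous sweep through overlapping cliques is the idea behind our Lemma 1. Alimi et al. (2026) give approximation schemes for further dense subgraph problems on interval and convex bipartite graphs, and leave their NP-hardness open.

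Minimum Bisection is NP-hard on unit disk graphs (Díaz and Mertzios 2017). We know of no earlier superpolynomial lower bound for it on interval graphs.

Natural problems of quasi-polynomial complexity occur elsewhere, the VC-dimension being a classical example (Papadimitriou and Yannakakis 1996). Our proofs use the standard tools of uncrossing and the pigeonhole principle for subset sums. They also use the grid tiling idea of Marx (2007), and Valiant's simulation of circuits by linear programs as presented by Avis et al. (2019).

### 1.3 Contributions

1. We solve (2) exactly in time $Q^{O(\log^2Q)}$, up to a polynomial factor in the encoding length (Theorem 1).
2. Under ETH, we rule out time $Z^{o(\sqrt{\log Z})}$. The second stage is thus NP-intermediate under ETH (Theorem 2).
3. We obtain monolithic formulations of quasi-polynomial size, conditional lower bounds for all monolithic formulations, and an unconditional lower bound for extended formulations of the second stage (Theorems 3 and 4).
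4. We transfer the ETH lower bound to the recourse problem of Neyshabouri and Berg and to Minimum Bisection on interval graphs (Theorems 5 and 6).

Sections 2 to 5 prove these results in order, and Section 6 concludes. The lower bounds for (2) require $\ell$ to grow with the instance. For fixed $\ell$, a dynamic program that stores the last $\ell$ daily numbers of complications is polynomial.

## 2 A quasi-polynomial longest path algorithm for the *second-stage* problem

Fix a schedule and divide all costs by $c^b$. Let $u_t$ be the number of surgeries on day $t$. For $0\le k\le u_t$, let $h_t(k)$ be the largest overtime cost that $k$ complications can cause on day $t$. BRBH's longest path problem computes these values in polynomial time.

Divide time into *periods* $L_a=\{(a-1)\ell+1,\dots,a\ell\}$ for $a=0,\dots,K+1$, where $K=\lceil T/\ell\rceil$. Days outside $\{1,\dots,T\}$ have $u_t=0$ and $b_t=\tau$.

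We say that day $s$ *covers* day $t$ if $t-\ell<s\le t$. A day in $L_a$ is covered only by days in $L_{a-1}\cup L_a$. Moreover, for $t<t'$ in $L_a$,

$$s\in L_{a-1}\text{ covers }t'\ \Rightarrow\ s\text{ covers }t,\qquad s\in L_a\text{ covers }t\ \Rightarrow\ s\text{ covers }t'.\tag{3}$$

Let $k_t\in\{0,\dots,u_t\}$ be the number of complications on day $t$, and let $\mathrm{occ}_t(\mathbf k)=\sum_{s\text{ covers }t}k_s$. Since costs are monotone, (2) amounts to maximizing

$$f(\mathbf k)=\sum_t h_t(k_t)+\sum_t(\mathrm{occ}_t(\mathbf k)-b_t)^+$$

subject to $\sum_tk_t=\tau$. For a binary vector $\mathbf o$, define

$$\Phi(\mathbf k,\mathbf o)=\sum_t h_t(k_t)+\sum_to_t\,(\mathrm{occ}_t(\mathbf k)-b_t).$$

Then $\Phi(\mathbf k,\mathbf o)\le f(\mathbf k)$. Equality holds when $\mathbf o$ is the *pattern* of $\mathbf k$, defined by $o_t=1$ if and only if $\mathrm{occ}_t(\mathbf k)>b_t$. The *signature* of $\mathbf k$ in period $a$ consists of its *total* $\sum_{t\in L_a}k_t$, the *count* $\sum_{t\in L_a}o_t$ of its pattern, and the *moment* $\sum_{t\in L_a}t\,o_t$ of its pattern. A signature takes $Q^{O(1)}$ values.

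Fix an optimal $\mathbf k^*$ with pattern $\mathbf o^*$. Knowing $\mathbf o^*$ on one period separates the problem into two parts linked only by the budget, but there are $2^\ell$ possibilities. We will construct short lists that contain the correct pattern for sufficiently many periods. Running times in this section omit a polynomial factor in the encoding length.

### 2.1 Optimizing over a few periods

**Lemma 1.** *Consider periods $a,\dots,b$ with prescribed totals, and arbitrary tabulated functions $h'_t$, which may take the value $-\infty$. The sum of $h'_t(k_t)$ over these periods plus the overflow in periods $a+1,\dots,b$ can be maximized in time $Q^{O(b-a+1)}$. Counts and moments may also be prescribed in any of the periods $a+1,\dots,b$.*

*Proof.* For $p=1,\dots,\ell$, choose $k_t$ for the $p$-th day of all the periods at once. The state stores each period's partial total, partial count, and partial moment. The occupancy on the $p$-th day of period $c$ equals the partial total of period $c$, plus the prescribed total of period $c-1$, minus the partial total of period $c-1$. Hence the cost and the pattern on these days are determined by the transition. This is a longest path problem with $Q^{O(b-a+1)}$ nodes and arcs, whose final state must have the prescribed values. □

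### 2.2 Stable ranges

A *move* is a pair $D=(\boldsymbol\delta,\boldsymbol\varepsilon)$ such that $\mathbf k^*+\boldsymbol\delta$ is integral and within its bounds and $\mathbf o^*+\boldsymbol\varepsilon$ is binary. Its *gain* is

$$\gamma(D)=\Phi(\mathbf k^*+\boldsymbol\delta,\mathbf o^*+\boldsymbol\varepsilon)-f(\mathbf k^*).$$

The move is *balanced* if $\sum_s\delta_s=0$. Balanced moves have nonpositive gain.

The gain is a sum of terms that each depend on one coordinate, plus the interaction terms $\delta_s\varepsilon_t$ over pairs in which $s$ covers $t$. Let $D^+$ and $D^-$ retain the positive and the negative coordinates of $D$, respectively. Then

$$\gamma(D)=\gamma(D^+)+\gamma(D^-)-e(D),\qquad e(D):=\sum_{\substack{s\text{ covers }t\\ \delta_s\varepsilon_t<0}}|\delta_s|.\tag{4}$$

Note that $e(D)$ is a nonnegative integer.

A move lies in the *range* $[a,b]$ if $\boldsymbol\delta$ is supported on periods $a,\dots,b$ and $\boldsymbol\varepsilon$ on periods $a,\dots,b+1$. Ranges $[a,b]$ and $[a',b']$ are *separated* if $a'\ge b+2$. Moves in separated ranges have disjoint supports and no interaction terms, so their gains add.

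A range is *stable* if $\gamma(D^+)+\gamma(D^-)\le0$ for every balanced move $D$ in it. Subranges of a stable range are stable.

**Lemma 2.** *Among any $P:=\lfloor\log_2(\tau+1)\rfloor+1$ pairwise separated ranges, at least one is stable.*

*Proof.* Otherwise, range $j$ contains a balanced move $D_j$ with $\gamma(D_j^+)+\gamma(D_j^-)>0$. Let $\Delta_j$ be the number of complications that $D_j^+$ adds and $D_j^-$ removes. We have $\sum_j\Delta_j\le\tau$.

Since $2^P>\tau+1$, two different sets of indices have the same $\Delta$-sum. Deleting their common elements gives disjoint sets $I$ and $I'$ with equal sums, not both empty. The moves

$$\sum_{j\in I}D_j^++\sum_{j\in I'}D_j^-\qquad\text{and}\qquad\sum_{j\in I}D_j^-+\sum_{j\in I'}D_j^+$$

are balanced, and their gains have a positive sum. This contradicts optimality. □

### 2.3 Recovering a pattern in a stable range

A *trace* for period $a$ is a choice of $(k_t)_{t\in L_a}$ with the same total as $\mathbf k^*$. The *error* $\mathrm{err}_a(A)\ge0$ of a trace $A$ is the decrease in $f$ when period $a$ of $\mathbf k^*$ is replaced by $A$.

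Let $A$ and $B$ be traces for periods $a$ and $b\ge a+3$. Their *block problem* is the problem of Lemma 1 with the functions $h_t$ and the following restrictions:

- Periods $a$ and $b$ are fixed to $A$ and $B$.
- Periods $a+1,\dots,b-1$ have the totals of $\mathbf k^*$.
- Periods $a+2,\dots,b-1$ have the counts and moments of $\mathbf k^*$.

This problem depends on $\mathbf k^*$ only through its signatures.

**Proposition 1.** *Suppose $[a,b]$ is stable. Let $E=\mathrm{err}_a(A)+\mathrm{err}_b(B)$, and let $S_a,\dots,S_b$ be the traces of an optimal solution of the block problem. Then:*

1. *$\sum_{c=a+2}^{b-2}\mathrm{err}_c(S_c)\le2E$.*
2. *If $E<1$, the pattern of this solution equals $\mathbf o^*$ on periods $a+2,\dots,b-1$.*

*Proof.* Replacing periods $a$ and $b$ of $\mathbf k^*$ by $A$ and $B$ decreases $f$ by exactly $E$. It does not change occupancy in periods $a+2,\dots,b-1$, so the result is feasible for the block problem. Therefore, if $\mathbf k$ is the optimal block solution extended by $\mathbf k^*$ outside the block, then $f(\mathbf k)\ge f(\mathbf k^*)-E$.

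Let $D=(\boldsymbol\delta,\boldsymbol\varepsilon)$ be the move to $\mathbf k$ and its pattern. It is balanced and lies in $[a,b]$. By stability and (4),

$$e(D)\le-\gamma(D)\le E.\tag{5}$$

*Part 1.* We partition the coordinates of $D$ into pieces. The $\delta$-coordinates of periods $a$ and $a+1$ form one piece, and those of periods $b-1$ and $b$ form another. Each remaining period forms its own piece. The $\varepsilon$-coordinates of periods $a$ and $a+1$ join the first piece, and those of periods $b$ and $b+1$ join the last.

Now take $a+2\le c\le b-1$. Because counts agree, the days of $L_c$ with $\varepsilon_t=1$ can be paired with those with $\varepsilon_t=-1$. For each pair $t<t'$, put $\varepsilon_t$ in the piece of period $c-1$ and $\varepsilon_{t'}$ in the piece of period $c$.

An interaction term between different pieces then involves either $s\in L_c$ and the earlier day of a pair, or $s\in L_{c-1}$ and the later day. In both cases, (3) shows that $s$ also covers the other day of the pair, where $\varepsilon$ has the opposite sign. This maps the positive interaction terms between pieces injectively to negative terms of equal magnitude. Their sum is thus at most $e(D)$. By (5),

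$$\sum_{\text{pieces }D'}-\gamma(D')\le-\gamma(D)+e(D)\le2E.$$

Every piece is balanced, so every summand is nonnegative. For $a+2\le c\le b-2$, the summand of period $c$ is at least $\mathrm{err}_c(S_c)$, because $\Phi\le f$.

*Part 2.* If $E<1$, then $e(D)=0$ by (5). Suppose $\boldsymbol\varepsilon$ is nonzero on $L_c$, where $a+2\le c\le b-1$. Since counts and moments agree, the positive entries cannot all precede the negative ones, nor all follow them. Hence there are days $t_1<t_2<t_3$ in $L_c$ with $\varepsilon_{t_1}=\varepsilon_{t_3}=-\varepsilon_{t_2}\ne0$.

By the definition of a pattern, the occupancy on day $t_2$ changes in the direction of $\varepsilon_{t_2}$. So some $s$ covering $t_2$ has $\delta_s\varepsilon_{t_2}>0$. By (3), $s$ also covers $t_1$ or $t_3$. This gives $e(D)\ge1$, a contradiction. □

### 2.4 The algorithm

Put $R=\lfloor\log_2(2\ell\tau)\rfloor+1$, $w=10R+3$, and $H=P(w+2)$. Algorithm 1 builds a list $\mathcal C_a$ of binary vectors on each period $L_a$. Infeasible branches are discarded.

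**Algorithm 1** (second stage of *2SRSSP-D*)

1. Set $\mathcal C_0=\mathcal C_{K+1}=\{\mathbf 0\}$, and let the other lists be empty. Branch over all ranges $[a,b]\subseteq[1,K]$ with $b=a+w$ and all signatures of their periods. In each branch, let $A$ and $B$ maximize $\sum_t h_t(k_t)$ on periods $a$ and $b$, subject to the chosen totals.
2. Repeat $R$ times: solve the block problem, branch over $a'\in\{a+2,\dots,a+5\}$ and $b'\in\{b-5,\dots,b-2\}$, and replace $(a,b,A,B)$ by $(a',b',S_{a'},S_{b'})$.
3. Solve the block problem once more, and add its pattern on period $a+2$ to $\mathcal C_{a+2}$.
4. When all branches are complete, find a longest path in the digraph described next.

The digraph has nodes $(a,\mathbf o,k)$ with $\mathbf o\in\mathcal C_a$ and $0\le k\le\tau$. Its source is $(0,\mathbf 0,0)$ and its sink is $(K+1,\mathbf 0,\tau)$.

For $a<a'\le a+H+1$, an arc from $(a,\mathbf o,k)$ to $(a',\mathbf o',k')$ represents placing $k'-k$ complications in periods $a,\dots,a'-1$, if this is possible. Its length is the maximum, over such placements, of

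$$\sum_{s\in L_a\cup\dots\cup L_{a'-1}}\big(h_s(k_s)+\chi_sk_s\big)+\sum_{t\in L_{a+1}\cup\dots\cup L_{a'-1}}(\mathrm{occ}_t(\mathbf k)-b_t)^+-\sum_{t\in L_{a'}}o'_tb_t.$$

Here $\chi_s$ is the number of days covered by $s$ on which $\mathbf o$ or $\mathbf o'$ equals 1. Lemma 1 computes this length after we enumerate the totals.

**Theorem 1.** *For every instance of 2SRSSP-D and every schedule, $F(\mathbf x,\mathbf y)$ can be computed in time $Q^{O(\log^2Q)}$ times a polynomial in the encoding length.*

*Proof.* Consider a branch with a stable range and the true signatures. Each initial trace has at least as much overtime as the corresponding trace of $\mathbf k^*$, and using it loses at most $\ell\tau$ units of overflow. Thus $E\le2\ell\tau$ initially.

Each round decreases $b-a$ by at most 10, so $b-a\ge13$ before every round and $b-a\ge3$ at the end. In particular, the two sets of four periods in Step 2 are disjoint. By Proposition 1, choosing the period of least error in each set gives a new error sum of at most $2E/4$. After $R$ such rounds $E<1$, and Step 3 lists the true pattern of a period in the range.

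Call a period *good* if its list contains the restriction of $\mathbf o^*$. Periods $0$ and $K+1$ are good. Any $H$ consecutive periods in $[1,K]$ contain $P$ separated ranges of the form $[a,a+w]$, so by Lemma 2 they contain a good period. Hence a path through the good periods has length at least $f(\mathbf k^*)$. Conversely, the length of every source–sink path is $\Phi(\mathbf k,\mathbf o)$ for some feasible $\mathbf k$ and binary $\mathbf o$, which is at most $f(\mathbf k^*)$.

There are $Q^{O(w)}16^R=Q^{O(\log Q)}$ branches. Each arc length takes time $Q^{O(H)}$, and $H=O(\log^2Q)$. □

**Remark.** With patient-specific stay lengths, the second stage is NP-hard. Given a graph with edges numbered $2,\dots,T$, give each vertex $v$ an OR on day 1 with $2T$ surgeries. Choose their stays so that $2(T-t)$ of them last until day $t$, plus one more if $v$ lies on edge $t$. Let each OR incur a large overtime cost if all its surgeries have complications, and none otherwise. With $\tau=b_1=2Tk$ and $b_t=2k(T-t)+1$ for $t\ge2$, the worst case selects $k$ entire ORs. Its overflow is the largest number of edges induced by $k$ vertices.

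## 3 A lower bound for the *second-stage* problem

All our lower bounds pass through the following *window knapsack problem* (WK). We are given $T$, $\ell\le T$, a budget $\tau$, and thresholds $0\le b_t\le\tau$. Each item $i$ has a day $t_i\in\{1,\dots,T\}$, a size $2\le s_i\le\tau$, and a profit $\pi_i\ge0$. All data are integers. A set $I$ of items is *feasible* if its total size is at most $\tau$. We maximize

$$\mathrm{val}(I)=\sum_{i\in I}\pi_i+\sum_{t=1}^T(\mathrm{load}_t(I)-b_t)^+,\qquad \mathrm{load}_t(I)=\sum_{i\in I:\ t_i\text{ covers }t}s_i,$$

and denote the optimal value by OPT.

Section 3.1 encodes 3-colorability by a few equations on intervals of equal length. Section 3.2 shows that the overflow term, although convex, can penalize violations of these equations. Section 3.3 returns to (2).

### 3.1 Equations on intervals of equal length

**Lemma 3.** *For every $\nu$ there are integers $q\le G=O(\nu^{2/3})$ and $X=2^{O(\nu^{2/3})}$, and a nonempty family $\mathcal J$ of intervals of $q$ consecutive elements of $\{1,\dots,G\}$, with the following property. From a graph on $\nu$ vertices one can compute, in time $2^{O(\nu^{2/3})}$, sets $\mathcal D_g\subseteq\{-X,\dots,X\}$ such that the graph is 3-colorable if and only if*

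$$\xi_g\in\mathcal D_g\quad(g=1,\dots,G),\qquad \xi(J):=\sum_{g\in J}\xi_g=0\quad(J\in\mathcal J)\tag{6}$$

*has a solution.*

*Proof.* Let $\kappa$ be the least integer with $\kappa\ge\nu^{1/3}$ and $\kappa\equiv2\pmod4$. Split the vertices into sets $V_0,\dots,V_{\kappa-1}$ of size at most $\lceil\nu/\kappa\rceil$.

A *label* of cell $(i,j)$ of a $\kappa\times\kappa$ grid is a proper 3-coloring of $V_i\cup V_j$. We encode it as an integer in $\{0,\dots,B-1\}$, where $B=3^{2\lceil\nu/\kappa\rceil}$. Cells $(i,j)$ and $(i,j+1)$ must agree on $V_i$, and cells $(i,j)$ and $(i+1,j)$ must agree on $V_j$. In a consistent labeling, row $i$ and column $i$ both color $V_i$ as cell $(i,i)$ does. Consistent labelings therefore correspond to proper 3-colorings of the graph.

Place cell $(i,j)$ at the integer *site* $2\kappa+i\kappa+j(\kappa-1)$. These sites are distinct and lie in $[2\kappa,2\kappa^2-1]$. Consider the walk $0,\kappa,1,\kappa+1,2,\dots$, given by $v_{2s}=s$ and $v_{2s+1}=s+\kappa$. Step $g$ goes from $v_{g-1}$ to $v_g$, for $1\le g\le G:=4\kappa^2$. The sites of adjacent cells differ by $\kappa$ or $\kappa-1$, so they are joined by a step.

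Let $X=B^4$, and let $\mathcal D_g$ consist of the numbers

$$\varphi'B^{\,v_g\bmod4}-\varphi B^{\,v_{g-1}\bmod4},\qquad 0\le\varphi,\varphi'<B.$$

We call $\varphi$ and $\varphi'$ the *claims* of the step about its two sites. We require that a claim about a cell is a label, and that claims about two adjacent cells agree. The two exponents differ, so $\xi_g$ determines both claims.

A site $t$ with $\kappa\le t\le2\kappa^2$ is visited at times $2(t-\kappa)+1$ and $2t$. Let $\mathcal J$ consist of the intervals $J_t=\{2(t-\kappa)+2,\dots,2t\}$ of steps between these visits. They all have length $q=2\kappa-1$.

Given a consistent labeling, claim the label at each cell and 0 at every other site. Each sum $\xi(J_t)$ then telescopes to zero.

Conversely, suppose (6) holds. For $\kappa\le t<2\kappa^2$, subtracting the equations of $J_t$ and $J_{t+1}$ gives

$$\xi_{2t+1}+\xi_{2t+2}=\xi_{2(t-\kappa)+2}+\xi_{2(t-\kappa)+3}.\tag{7}$$

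The left side follows $t\to t+\kappa\to t+1$, and the right side follows $t\to t+1-\kappa\to t+1$. These four sites have distinct residues modulo 4. Thus (7) has the form $\sum_{p=0}^3z_pB^p=0$, where each $z_p$ is the difference of the two claims about one site. Since $|z_p|<B$, every $z_p$ is zero.

Four steps make a claim about a cell at site $t$, namely two arrivals and two departures. Equation (7) at $t$ equates the claims of the departures. At $t-1$ it equates those of the arrivals. At $t-\kappa$ it equates those of the first arrival and the first departure. All four claims coincide, and they define a consistent labeling. □

### 3.2 Enforcing the equations through overflow

**Proposition 2.** *For $G,q,X,\mathcal J$ as in Lemma 3, one can construct in time $2^{O(G)}X^{O(1)}$ a target $V$ and a WK instance with one item $(g,\xi)$ for each $1\le g\le G$ and each integer $|\xi|\le X$. All its numbers are at most $2^{O(G)}X^{O(1)}$. Every feasible set has value at most $V$. The feasible sets of value $V$ are exactly the sets $\{(g,\xi_g):1\le g\le G\}$ with $\xi(J)=0$ for all $J\in\mathcal J$.*

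*Proof.* Put

$$c=2|\mathcal J|,\quad L=2Xc,\quad \Lambda=2GX,\quad \sigma_g=2^g\Lambda+X,$$

$$\ell=(2q-1)L,\quad T=(2G+2q)L,\quad\tau=(2^{G+1}-1)\Lambda.$$

Item $(g,\xi)$ belongs to *group* $g$. It has size $\sigma_g+\xi$ and day $2gL+c(X+\xi)$. A *transversal* consists of one item from every group. Every transversal is feasible.

*Thresholds.* Let *zone* $z$ be the set of days $zL+p$ with $0\le p<L$. Item $(g,\xi)$ covers:

- the days with $p\ge c(X+\xi)$ in its *arrival zone* $2g$;
- all days of zones $2g+1,\dots,2g+2q-2$;
- the days with $p<c(X+\xi)$ in its *departure zone* $2g+2q-1$.

Arrival zones are even and departure zones are odd. So in either zone of group $g$, every other group covers all days or none, whichever of its items is chosen. The groups that cover all days are those with $g-q<g'<g$ for the arrival zone, and those with $g<g'<g+q$ for the departure zone.

Define two integers in $[0,c]$ by

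$$\alpha_g=c-2\,|\{J:\min J\le g\}|,\qquad \alpha'_g=c-2\,|\{J:\max J<g\}|.$$

Call a day *open* if it lies in the departure zone of some $g$ with $p\bmod c<\alpha_g$, or in the arrival zone of some $g$ with $p\bmod c<\alpha'_g$. On an open day set

$$b_t=\sigma_g-\Lambda+\sum_{g'}\sigma_{g'},$$

where the sum is over the other groups that cover the zone. On all remaining days set $b_t=\tau$.

*Overflow of a transversal.* If the chosen item of group $g$ covers an open day in one of its two zones, the overflow that day is $\Lambda+\xi_g+\sum_{g'}\xi_{g'}\ge0$. If it does not, the overflow is zero, because $\sigma_g\ge2\Lambda$. The total overflow is therefore

$$\Omega(\boldsymbol\xi)=\sum_g\alpha'_g(X-\xi_g)\Big(\Lambda+\sum_{g-q<g'\le g}\xi_{g'}\Big)+\sum_g\alpha_g(X+\xi_g)\Big(\Lambda+\sum_{g\le g'<g+q}\xi_{g'}\Big).$$

For $0<g'-g<q$, every $J$ that ends before $g'$ starts before $g$. Hence the coefficient of $\xi_g\xi_{g'}$ in $\Omega$ is

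$$\alpha_g-\alpha'_{g'}=-2\,|\{J\in\mathcal J: g,g'\in J\}|.$$

For $g'-g\ge q$ the coefficient is zero, and no $J$ contains both indices. So $\Omega$ has the same mixed terms as $-\sum_J\xi(J)^2$. There are thus integer polynomials $\psi_g$ of degree at most two such that

$$\Omega(\boldsymbol\xi)=\sum_g\psi_g(\xi_g)-\sum_{J\in\mathcal J}\xi(J)^2.$$

*Profits.* Let $Y=1+\ell\tau+\sum_{g,\xi}|\psi_g(\xi)|$. Give item $(g,\xi)$ the profit $3^gY-\psi_g(\xi)$, and put $V=Y\sum_g3^g$. A transversal then has value $V-\sum_J\xi(J)^2$.

Now consider a feasible set that is not a transversal, with $n_g$ items from group $g$. Feasibility gives $\sum_gn_g2^g<2^{G+1}$. Replacing two units of $n_g$ by one unit of $n_{g+1}$ preserves this sum and strictly increases $\sum_gn_g3^g$. Repeating this operation ends at a binary vector, since $n_G$ can never reach 2. It follows that $\sum_gn_g3^g\le\sum_g3^g-1$. The overflow of a feasible set is at most $\ell\tau$, so the choice of $Y$ makes the value of this set less than $V$. □

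### 3.3 From window knapsack to surgery schedules

**Proposition 3.** *From a WK instance one can construct, in time polynomial in its unary size, an instance of 2SRSSP-D with $c^\circ=c^b=1$ and the following property. For each subset of the items, one can compute a schedule for which $F$ equals $(\ell+1)\tau$ plus the WK optimum over that subset.*

*Proof.* Put $p_i=\pi_i+(\ell+1)s_i$, $d=\max_ip_i$, and $U=\tau d$. For item $i$, create an OR on day $t_i$ and $s_i$ surgeries. Each has deviation $d$, and their nominal durations sum to $U-s_id+p_i$. When they are assigned to this OR, its overtime is $p_i$ if all of them have complications, and zero otherwise.

Add a day $T+1$ with $b_{T+1}=\tau$. On that day, a *filler* OR holds $\tau$ surgeries with total nominal duration $U$ and deviations $\ell+1$. That day also has one spare OR for each item surgery.

The schedule assigns the surgeries of each item in the given subset to that item's OR. It places every other item surgery alone in a spare OR. Since $s_i\ge2$, such a surgery causes neither overtime nor overflow.

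In any scenario, let $I$ be the set of items in the subset whose surgeries all have complications. Then $I$ is feasible. Each complication in the filler adds $\ell+1$ to the cost, and every other complication outside $I$ adds at most $\ell$. The scenario thus costs at most $\mathrm{val}(I)+(\ell+1)\tau$. Equality holds exactly when all remaining budget is spent in the filler. □

**Theorem 2.** *Under ETH, no algorithm computes $F(\mathbf x,\mathbf y)$ in time $Z^{o(\sqrt{\log Z})}$, even when $c^\circ=c^b=1$. Under ETH, deciding whether $F(\mathbf x,\mathbf y)$ reaches a given value is a problem in NP that is neither in P nor NP-hard.*

*Proof.* Apply Proposition 3 to the instance of Proposition 2 and the subset $\{(g,\xi):\xi\in\mathcal D_g\}$ given by Lemma 3. The graph is 3-colorable if and only if $F\ge V+(\ell+1)\tau$. Since $\log Z=O(\nu^{2/3})$, the stated running time would be $2^{o(\nu)}$.

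A scenario is a certificate for the decision problem, so the problem is in NP. If it were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time, contrary to ETH. □

## 4 MILP formulations for *2SRSSP-D*

### 4.1 Monolithic formulations

**Theorem 3.**

1. *2SRSSP-D has a monolithic formulation whose size and construction time are $Q^{O(\log^2Q)}$ times a polynomial in the encoding length.*
2. *Under ETH, monolithic formulations cannot be constructed in time $Z^{o(\sqrt{\log Z})}$.*
3. *If 3-colorability has no Boolean circuits of size $2^{o(\nu)}$, there is no family of monolithic formulations of size $Z^{o(\sqrt{\log Z})}$. If non-3-colorability has no nondeterministic circuits of size $2^{o(\nu)}$, this holds even when auxiliary variables may be integer.*

*Proof.* For a fixed instance, convert the algorithm of Theorem 1 into a circuit of AND and NOT gates, with polynomial overhead. Its input is $(\mathbf x,\mathbf y)$ and its output is the binary expansion of $F(\mathbf x,\mathbf y)$.

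Following Valiant (see Avis et al. 2019, Lemma 1), introduce a continuous variable for each gate. A NOT gate becomes $z=1-z'$, and an AND gate becomes

$$0\le z,\qquad z\le z',\qquad z\le z'',\qquad z\ge z'+z''-1.$$

For binary inputs, these constraints force every gate variable to its correct value. Bounding $\beta$ from below by the number that the output bits represent proves Part 1.

Fixing a schedule in a monolithic formulation leaves a linear program with value $F(\mathbf x,\mathbf y)$. Part 2 therefore follows from Theorem 2.

For Part 3, observe that the instance in the proof of Theorem 2 depends only on $\nu$. The graph determines only the schedule. A circuit can therefore store the formulation, compute the schedule from the graph, and solve the linear program. This circuit has size $2^{o(\nu)}$. If auxiliary variables may be integer, a nondeterministic circuit can instead guess a solution with $\beta\le V+(\ell+1)\tau-1$. Such a solution exists exactly when the graph is not 3-colorable, and a feasible rational MILP always has a solution of polynomial encoding length. □

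### 4.2 An unconditional bound for extended formulations

The constraints of BRBH's longest path LP do not depend on the durations, which enter only through the arc lengths. We now show that the corresponding polyhedral description must be large once beds are included.

Fix a schedule. Encode an allocation of at most $\tau$ complications to the ORs by a binary vector $\mathbf z$, where $z_{j,k}=1$ if OR $j$ has exactly $k$ complications. Define the *second-stage polyhedron*

$$\mathcal P=\operatorname{conv}\{(\mathbf z,\theta):\mathbf z\text{ encodes an allocation and }\theta\text{ is at most its overflow}\}.$$

For every choice of durations, (2) is a linear program over $\mathcal P$. If overflow cannot occur, flows in a layered graph like that of BRBH give an extended formulation of $\mathcal P$ with $O(m\tau^2)$ inequalities.

**Theorem 4.** *There are instances and schedules, with $Z$ arbitrarily large, for which every linear extended formulation of $\mathcal P$ has $Z^{\Omega(\sqrt{\log Z})}$ inequalities.*

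*Proof.* Use the instance and schedule from the proof of Theorem 2 for the graph with $\nu$ vertices and no edges. By Propositions 2 and 3, the vertices of the optimal face of $\mathcal P$ correspond to the solutions of (6). Each solution determines a 3-coloring, and every 3-coloring arises.

For graph vertices $v\in V_i$ and $v'\in V_j$, the label of cell $(i,j)$ tells us whether both have color 1. This label is determined by $\xi_g$ for any one step $g$ incident to the cell. On the optimal face, the indicator of this event is therefore a sum of coordinates of $\mathbf z$.

Thus the face projects linearly onto the correlation polytope $\operatorname{conv}\{\mathbf a\mathbf a^{\mathsf T}:\mathbf a\in\{0,1\}^\nu\}$. Every extended formulation of that polytope has at least $1.5^\nu$ inequalities (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015). Passing to a face or a projection adds no inequalities, and $\nu=\Omega(\log^{3/2}Z)$. □

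## 5 Lower bounds for two related problems

By Lemma 3 and Proposition 2, ETH rules out time $Z^{o(\sqrt{\log Z})}$ for WK on instances of unary size $Z$. We give two further reductions from WK, both polynomial in the unary size. New symbols are local to each proof.

### 5.1 Length-of-stay uncertainty

For a fixed schedule and unit costs, the downstream recourse problem of Neyshabouri and Berg (2017) has the following form. Patient $i$ may stay $z_i\in\{0,\dots,\hat l_i\}$ extra days, starting on day $a_i$. There are $\bar b_t$ free beds on day $t$ after nominal stays are accounted for. The problem is

$$\max\Big\{\sum_t\big(|\{i:a_i\le t<a_i+z_i\}|-\bar b_t\big)^+\ \Big|\ \sum_iz_i/\hat l_i\le\Gamma\Big\}.\tag{8}$$

**Theorem 5.** *Under ETH, problem (8) cannot be solved in time $Z^{o(\sqrt{\log Z})}$, where $Z$ is its unary size.*

*Proof.* Given a WK instance, define $\eta_s=0$ for $s\le0$, and define $\eta_1,\dots,\eta_T$ by $\sum_{s=t-\ell+1}^t\eta_s=-b_t$. For $t\ge2$ we have $\eta_t-\eta_{t-\ell}=b_{t-1}-b_t$, so $|\eta_t|\le T\tau$. Put

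$$P=\sum_is_i+\ell T\tau,\quad A=12TP,\quad\lambda=\ell A,\quad C=T+2,\quad\Gamma=C\tau+T,$$

$$\lambda'=\sum_is_i(\lambda Cs_i+\pi_i+\ell),\quad B=C\lambda',\quad\theta_i=B-\lambda Cs_i-\pi_i.$$

Note that $\theta_i\ge\ell$.

*Construction.* A *full* day has no free bed, and an *empty* day has enough free beds for all patients. The horizon begins with consecutive *slots* $s=2-\ell,\dots,T$. Slot $s$ consists of empty days followed by a *busy part*. For each item $i$ with $t_i=s$, the busy part contains $s_i$ *private* days followed by $\lambda'$ empty days. It ends with $A+\eta_s$ full days. The last private day of item $i$ has $\theta_i$ free beds, and its other private days have $B$.

Let $W_0$ be the largest length of a busy part, and let $W=4\lambda W_0$. Choose the initial empty days so that slot $s$ has length $W(2T+1-s)$. There are three kinds of patients.

- Item $i$ has $B$ patients with $\hat l=\lambda'$, starting on its first private day.
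- Each $t\in\{1,\dots,T\}$ has one *window* patient, whose longest extension is exactly slots $t-\ell+1,\dots,t$.
- There are $\Gamma$ filler patients with $\hat l=\lambda$, whose extensions lie in $\lambda$ full days after the last slot.

We claim that (8) has value $\lambda\Gamma+\mathrm{OPT}$. Define the *net value* of a scenario as its overflow minus $\lambda$ times the budget it uses. Filler patients contribute zero to the net value.

*Lower bound.* Given a feasible set $I$, extend the patients of each $i\in I$ by $s_i$ days, which uses budget $Cs_i$. Fully extend window patient $t$ if $\mathrm{load}_t(I)>b_t$. Spend the remaining budget, which is an integer, on fillers. Each item contributes $\pi_i$ to the net value, and each extended window patient contributes $\mathrm{load}_t(I)-b_t$. The overflow is thus $\lambda\Gamma+\mathrm{val}(I)$.

*Upper bound.* In any scenario, let $I$ contain the items $i$ for which more than $\theta_i-\ell$ of their patients reach the last private day. By the choice of $\lambda'$, these patients use budget at least $C\sum_{i\in I}s_i-1$. Since $\Gamma+1<C(\tau+1)$, the set $I$ is feasible.

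We charge each item patient $\mu=\lambda/\lambda'$ per private day and ignore its further charges. On any day, at most $\ell$ window patients are present.

Suppose $i\notin I$. Its last private day has no overflow. Another private day, with $a$ item patients and $w$ window patients, contributes $(a+w-B)^+-\mu a$. This is convex in $a$ and nonpositive at $a=0$ and $a=B$. So item $i$ contributes at most zero.

Suppose $i\in I$, and let $a$ of its patients reach the last private day. Let $w_1,\dots,w_{s_i}$ count the window patients on its private days. The contribution of item $i$ is at most

$$\sum_{p<s_i}w_p+(a+w_{s_i}-\theta_i)^+-\mu s_ia.$$

This is convex in $a$, and is at most $\pi_i+\sum_pw_p$ at both $a=\theta_i-\ell$ and $a=B$.

Call a day *counted* if it is full or is a private day of an item in $I$. It remains to show that, for window patient $t$ with extension $z$, the number of counted days occupied minus $\lambda z/\hat l$ is at most $(\mathrm{load}_t(I)-b_t)^+$. This is clear if the patient occupies no counted day. Otherwise, let the last such day lie in the patient's $j$-th slot.

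If $j<\ell$, the first $j$ slots have total length $j\hat l/\ell+Wj(\ell-j)/2$. Hence $z\ge j\hat l/\ell+W/4$. Since $\hat l\le3WT\ell$, we get $\lambda z/\hat l\ge jA+P$. This is at least the number of counted days in those slots.

If $j=\ell$, either the extension is complete, or completing it adds at least one full day at a charge of at most $\lambda W_0/\hat l\le1$. A complete extension yields exactly $\mathrm{load}_t(I)-b_t$.

The net value is therefore at most $\mathrm{val}(I)$, which proves the claim. □

### 5.2 Minimum Bisection on interval graphs

Minimum Bisection asks for a partition of the vertices of an unweighted graph into two equal parts with as few edges between them as possible.

**Theorem 6.** *Under ETH, Minimum Bisection on interval graphs with $n$ vertices cannot be solved in time $n^{o(\sqrt{\log n})}$.*

*Proof.* We first reduce WK to a dense subgraph problem with vertex weights, and then remove the weights.

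*Step 1.* Let $\bar V$ be the value of the set of all items, ignoring feasibility. Put $C=8(\bar V+T^2+T)$ and $k=C\tau+T$. Build an interval graph $\mathcal H$ with vertex weights $\omega$ as follows.

- Day $t$ is the interval $[t-\ell+1,t+\frac12]$, with weight $-2Cb_t$.
- Item $i$ is a clique of $Cs_i$ intervals inside a private subinterval of $(t_i,t_i+\frac12)$. Each has weight $-(Cs_i-1)$, and $C$ of them receive an additional $2\pi_i$.
- There are $k$ isolated vertices of weight zero.

Let $\Psi(S)=2|E(S)|+\omega(S)$, where $E(S)$ is the set of edges induced by $S$. Suppose $S$ contains the whole cliques of an item set $I$, no other item vertices, and a set $\mathcal T$ of days. Then

$$\Psi(S)=2C\Big(\sum_{i\in I}\pi_i+\sum_{t\in\mathcal T}(\mathrm{load}_t(I)-b_t)\Big)+2|E(\mathcal T)|.$$

Padding with isolated vertices shows that $\max_{|S|=k}\Psi(S)\ge2C\cdot\mathrm{OPT}$.

Conversely, take any $S$ with $|S|=k$. Round each item clique to the nearer of empty and full. Suppose this changes $r$ vertices and gives the item set $I$. For a clique with $j$ chosen vertices, the internal edges and base weights contribute $-j(Cs_i-j)$. Rounding therefore gains at least $C/2$ per changed vertex, and loses at most $2\pi_i+2T\le C/4$ in the other terms. Thus

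$$\Psi(S)\le2C\,\mathrm{val}(I)+T^2-rC/4.$$

If $I$ is infeasible, then $r\ge C-T$ and the right side is negative. Hence $\mathrm{OPT}=\lfloor\max_{|S|=k}\Psi(S)/(2C)\rfloor$.

*Step 2.* Put $\omega'_v=\omega_v+\deg(v)$, so that $\Psi(S)=\omega'(S)-\mathrm{cut}_{\mathcal H}(S)$. Represent $\mathcal H$ by intervals with distinct left endpoints $0<a_1<\dots<a_p$, and set $\omega'_{p+1}=0$.

For each $v$, create $|\omega'_v-\omega'_{v+1}|$ *rays*. They are copies of $[-2,a_v]$ if the difference is positive, and of $[-1,a_v]$ otherwise. The number of rays of the first kind that meet $v$, minus the number of the second kind, is then $\omega'_v$. Let $R$ be the number of rays and $R_1$ the number of the first kind. Put $W=p^2+Rp$ and $Y=8W$.

Complete the graph with three cliques:

- $\mathcal A$ has $3Y$ vertices: the rays of the first kind and copies of the point $-2$.
- $\mathcal B$ has $Y$ vertices: the rays of the second kind and copies of the point $-1$.
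- $\mathcal K$ consists of $2Y+2k-p$ copies of the point $-3$.

Each side of a bisection has $3Y+k$ vertices. Call a bisection *regular* if one side is $\mathcal A\cup S$, where $S$ consists of $k$ vertices of $\mathcal H$. Its cut size is a known constant minus $\Psi(S)$, and is at most $R_1Y+W$. It suffices to show that every minimum bisection is regular.

In any bisection, let $r$ vertices of the three cliques lie on the minority side of their clique, with ties broken arbitrarily. Move them to the majority side, ignoring balance. Each moved vertex reduces the cut by at least

$$\tfrac32Y-Y-p\ \text{ in }\mathcal A,\qquad \tfrac12Y-R-p\ \text{ in }\mathcal B,\qquad \tfrac12|\mathcal K|\ \text{ in }\mathcal K.$$

All three amounts are at least $Y/4=2W$.

If $\mathcal A$ and $\mathcal B$ have the same majority side, balance forces $r\ge Y-k\ge7W$. The cut is then at least $14W^2>R_1Y+W$. If their majority sides differ, the cut is at least $R_1Y+2Wr$.

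So a minimum bisection has $r=0$ and separates $\mathcal A$ from $\mathcal B$. Since $|\mathcal K|>k$, the clique $\mathcal K$ lies with $\mathcal B$, and the bisection is regular. □

## 6 Conclusion

When ICU stays of a common length are added to robust surgery scheduling, the second stage remains solvable by a longest path computation, on a digraph of quasi-polynomial size. Under ETH, polynomial time is impossible, and so is the polynomial-time construction of a monolithic formulation. For extended formulations of the second-stage polyhedron, the obstruction is unconditional.

These results are asymptotic, and the constants in Algorithm 1 make it unsuitable for computation in its present form. A gap remains between the exponents $\sqrt{\log Z}$ and $\log^2Q$. We have also not proved a quasi-polynomial upper bound for (8). Finally, Step 1 of Theorem 6 needs vertex weights, so it gives no lower bound for unweighted Densest $k$-Subgraph on interval graphs.

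## References

Alimi M, Mömke T, Popa A, Ruderer M (2026) NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889.

Avis D, Bremner D, Tiwary HR, Watanabe O (2019) Polynomial size linear programs for problems in P. *Discrete Applied Mathematics* 265:22–39.

Bansal A, Richard JP, Berg BP, Huang YL (BRBH) Mixed integer linear programming formulations for robust surgery scheduling. Manuscript.

Corneil DG, Perl Y (1984) Clustering and domination in perfect graphs. *Discrete Applied Mathematics* 9(1):27–39.

Denton BT, Miller AJ, Balasubramanian HJ, Huschka TR (2010) Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research* 58(4):802–816.

Díaz J, Mertzios GB (2017) Minimum bisection is NP-hard on unit disk graphs. *Information and Computation* 256:83–92.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

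Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53(2):397–401.

Manurangsi P, Sornat K (2026) Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953.

Marx D (2007) On the optimality of planar and geometric approximation schemes. *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 338–348.

Neyshabouri S, Berg BP (2017) Two-stage robust optimization approach to elective surgery and downstream capacity planning. *European Journal of Operational Research* 260(1):21–40.

Nonner T (2016) PTAS for densest $k$-subgraph in interval graphs. *Algorithmica* 74(1):528–539.

Papadimitriou CH, Yannakakis M (1996) On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53(2):161–170.

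Zeng B, Zhao L (2013) Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* 41(5):457–461.
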